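# The Logging Cost of Runtime Uncertainty: Exact Rates for Off-policy Learning behind a Runtime Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed policy is often overruled at serving time. We model this runtime uncertainty as a filter that blocks an arbitrary, reward-dependent subset of $k$ actions, and ask how much of the filter's state must be logged. Policies output fallback lists of length at most $L\le k$, and requests are i.i.d. The logger stores the context, the executed action, its reward and $b$ further bits per request, by any rule fixed before the data and the policy class are seen.

Suppose that $b/k\to\beta\in(0,1]$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(L)$. We prove that regret $\epsilon$ against $2^d$ policies takes $kd\,\epsilon^{-\gamma+o(1)}$ requests, where
$$\gamma=2\max\{1,(1-\rho)/\rho\},\qquad \log_2\big(1+\rho(1-\rho)^{(1-\rho)/\rho}\big)=\beta .$$
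In this regime, root-$n$ off-policy learning therefore has a sharp threshold at $\log_2(5/4)\approx0.322$ bits per action. The lower bound holds for every way of computing the $b$ bits. For all budgets $0\le b\le k$, and all small $\epsilon$ with $\ln(1/\epsilon)\le L$, we also determine the logarithm of the sample complexity up to a constant factor.

## 1 Introduction

Off-policy learning selects a policy from logged data before that policy meets live traffic. Xu, Ye, Ruan and Yang (2022) observed that production systems rarely execute a policy as designed, and called the discrepancy *runtime uncertainty*. A common form of it is that some actions cannot be taken:

1. a recommended product is sold out, so the next one is shown;
2. a service is overloaded, so a backup plan runs;
3. a safety rule forbids the preferred maneuver.

These events are related to the reward. A product may be sold out precisely because demand for it is high. The value of a policy thus depends on the joint law of the blocked set and the rewards, and an ordinary log shows little of that law.

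Xu et al. regard runtime uncertainty as unlearnable from logs, and hedge against it with a max-min objective. Whether it is learnable depends on what is logged. Storing the whole blocked set takes $k$ bits per request and reduces the problem to ordinary importance weighting. We determine what is possible with fewer bits.

The results below concern i.i.d. requests and non-adaptive loggers that do not know the policy class.

- **The exact rate.** With $\beta$ bits per action and lists much longer than $\ln(1/\epsilon)$, we find the exact exponent of the sample complexity (Theorem 1). Above $\log_2(5/4)$ bits per action, learning is as fast, up to a constant, as with the whole blocked set. Below it, the exponent is strictly worse.
- **A converse for all encoders.** In that regime, one simple summary attains the best exponent: mark each available action independently, and compress the marks. The main work of the paper is to show that no other summary does better.
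- **Max-min learning.** The same exponent governs learning against a deployment law within a fixed likelihood ratio of the logging law (Corollary 1).
- **All budgets.** One formula gives the sample complexity up to constants in the exponent, from $b=0$ to $b=k$, when $\epsilon$ is small and $\ln(1/\epsilon)\le L$ (Theorem 2).

## 2 Background and Related Work

| Line of work | What is observed | Type of result |
|---|---|---|
| Robust off-policy learning | Action and reward | Worst-case bounds on the value |
| Varying action sets | The whole available set | Learning algorithms |
| Choice from small slates | Choice probabilities on small sets | Slate size needed |
| Population recovery | Output of one fixed channel | Exact exponent for erasures |
| This paper | Action, reward and any $b$ bits | Exact exponent for the best encoder |

*Table 1: Related problems.*

**Robust off-policy learning.** Xu et al. (2022) let executed and designed action probabilities differ by a factor $e^{\pm\alpha}$. Kallus and Zhou (2018) use a related set for confounding. A bounded ratio leaves a deterministic policy unchanged, so it cannot describe a stock-out. We use the reweighting $\tilde\pi(a)\propto\pi(a)U_a$ from the simulations of Xu et al., with $U_a\in\{0,1\}$.

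**Varying action sets.** In sleeping bandits (Kleinberg et al. 2010) and off-policy learning with limited supply (Tanaka et al. 2026), the learner sees which actions are available.

**Choice from small slates.** Approximate inclusion–exclusion (Linial and Nisan 1990) recovers the probability of a union of $L$ events from intersections of about $\sqrt L$ of them. Chierichetti et al. (2024) prove the corresponding tight slate size for random utility models. The case $b=0$ of Theorem 2 is a sample-complexity form of this phenomenon. The lower bound in Theorem 2 combines pattern matrices (Sherstov 2011) with the hypercontractive method of Gavinsky et al. (2007).

**Population recovery.** This is the closest earlier work. One estimates a law on bit strings after each bit has been erased with probability $1-\rho$ (Dvir et al. 2012; Moitra and Saks 2013). Polyanskiy, Suresh and Wu (2017) found the exact exponent $2\max\{1,(1-\rho)/\rho\}$. De, O'Donnell and Servedio (2017) independently found its order. Flammia and O'Donnell (2021) use population recovery over a Z-channel.

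Our upper bound joins these ideas to channel simulation (Bennett et al. 2002). Its weights are a form of the smoothed Good–Toulmin estimator (Orlitsky et al. 2016). The earlier lower bounds concern a given memoryless channel, whereas ours must cover arbitrary functions of the whole string. For that we decompose measures into concentrated pieces, in the spirit of Austin (2018), by an elementary argument.

## 3 Preliminary

**Notation.** There are $k$ actions $1,\dots,k$, and a backup plan $0$ that is always available. A request is a triple $(X,U,R)$:

- $X$ is a context in a countably infinite set;
- $U\in\{0,1\}^k$ is the *mask*, with $U_a=1$ if action $a$ is available;
- $R\in[0,1]^{k+1}$ is the vector of potential rewards.

Requests are i.i.d. from an arbitrary law $P$. We write $\lambda=\ln(1/\epsilon)$.

**Value function.** A *list* is a sequence of distinct actions followed by the backup, which does not count toward its length. The runtime executes the first available entry. A *policy* $\pi$ maps contexts to lists of length at most $L\le k$. We write $Y_\pi$ for the reward of the executed entry, and $V(\pi)=\mathbb E Y_\pi$.

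Lists also describe stochastic policies. Drawing a full list without replacement from positive probabilities $\pi(a)$, and executing its first available action, samples $a$ with probability proportional to $\pi(a)U_a$.

**Definition 1.** A *$b$-bit logger* uses a random seed that is independent of the requests and shared with the learner. On request $i$ it serves a list of any length, determined by $i$, $X_i$ and the seed. It records $X_i$, the executed entry $A_i$, the reward $Y_i$ and a $b$-bit *note*. The note is any function of $i$, $X_i$, $U_i$, $Y_i$ and the seed.

**Sample complexity.** Let $d\ge1$ be an integer. We define $N=N(k,L,b,d,\epsilon)$ as the least $n$ for which some $b$-bit logger and some learner have the following property. For every $P$ and every class $\Pi$ of at most $2^d$ policies, the learner, given $\Pi$ and $n$ records, returns a policy $\hat\pi$ with
$$\max_{\pi\in\Pi}V(\pi)-\mathbb E V(\hat\pi)\le\epsilon .$$
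The logger does not depend on $\Pi$. The learner may return a policy outside $\Pi$.

## 4 Offline Estimators under Runtime Filtering

**The marks.** A *$\rho$-thinning* of $U$ marks each available action independently with probability $\rho$, and marks no blocked action. On each coordinate this is a Z-channel. With $h_2$ the binary entropy, its capacity in bits is
$$\operatorname{cap}(\rho)=\max_p\{h_2(p\rho)-p\,h_2(\rho)\}=\log_2\big(1+\rho(1-\rho)^{(1-\rho)/\rho}\big).\tag{1}$$
The capacity increases strictly and continuously from $0$ to $1$, and $\operatorname{cap}(1/2)=\log_2(5/4)$.

**Lemma 1.** *Fix $\rho\in(0,1)$ and let $b/k\to\beta>\operatorname{cap}(\rho)$. There is $c>0$ such that, for large $k$, a $b$-bit note can specify a set of marks whose law, given any mask, is within total variation $e^{-ck}$ of a $\rho$-thinning.*

**The estimator.** The logger serves a uniformly random ordering of $\{0,\dots,k\}$, cut after $0$. Let $a$ be its first entry. If $a$ occurs in $\pi(X)$, let $K$ be the number of marked actions before $a$ in $\pi(X)$. For a weight function $g$, let $\hat V(\pi)$ be the sample mean of
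$$Z_\pi=(k+1)\,\mathbf 1\{A=a,\ a\in\pi(X)\}\;g(K)\,Y.\tag{2}$$

Let $R_{(0)},R_{(1)},\dots$ be the rewards of the available entries of $\pi(X)$, in order, so that $Y_\pi=R_{(0)}$. Under an exact thinning, with $K_j\sim\operatorname{Bin}(j,\rho)$,
$$\mathbb E[Z_\pi\mid X,U,R]=\sum_jR_{(j)}\,\mathbb E g(K_j),\qquad \mathbb E Z_\pi^2\le(k+1)\sum_{j\ge0}\mathbb E g(K_j)^2.\tag{3}$$
We therefore want $\mathbb E g(K_j)\approx\mathbf 1\{j=0\}$. Let $\mathcal L_j$ be the $j$th Laguerre polynomial.

**Lemma 2.** *(i) If $1/2<\rho<1$, then $g(K)=(1-1/\rho)^K$ satisfies $|g|\le1$, $\mathbb E g(K_j)=\mathbf 1\{j=0\}$ and $\sum_j\mathbb E g(K_j)^2=\rho/(2\rho-1)$.*

*(ii) Let $0<\rho'<\rho\le1/2$ and $T>0$. Put*
$$g(K)=\Big(\frac{\rho'(1-\rho)}{\rho(1-\rho')}\Big)^K\int_0^Te^{-x}\mathcal L_K(x/\rho')\,dx,\qquad \Gamma=Te^{T(1/(2\rho')-1)}.$$
*Then $|g|\le\Gamma$. For a constant $C=C(\rho,\rho')$,*
$$\sum_j\big|\mathbb E g(K_j)-\mathbf 1\{j=0\}\big|\le Ce^{-T/2},\qquad\sum_j\mathbb E g(K_j)^2\le C\Gamma^2 .$$

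The proofs are in Appendix A.

## 5 Learning Algorithm and Guarantee

> **Algorithm 1: Off-policy learning from marks**
>
> **Input:** a rate $\rho$ with $\operatorname{cap}(\rho)<\beta$, and weights $g$ from Lemma 2.
>
> 1. On each request, serve a shuffled list and store the note of Lemma 1.
> 2. Given $\Pi$, compute $\hat V(\pi)$ from (2).
> 3. Return a maximizer of $\hat V$ over $\Pi$.

**Theorem 1.** *Consider any sequence of parameters with $L\le k$, $\epsilon\to0$, $\ln(1/\epsilon)=o(L)$ and $b/k\to\beta\in(0,1]$. Let $\rho_\beta$ solve $\operatorname{cap}(\rho_\beta)=\beta$. Then*
$$N=kd\;\epsilon^{-\gamma(\beta)+o(1)},\qquad \gamma(\beta)=2\max\Big\{1,\frac{1-\rho_\beta}{\rho_\beta}\Big\}.\tag{4}$$
*If $\beta>\log_2(5/4)$, then $N=\Theta(kd/\epsilon^2)$. If instead $b/k\to0$, then $N/(kd)$ grows faster than every power of $1/\epsilon$.*

Algorithm 1 gives the upper bound. The lower bound is proved in Appendices B and C, in three steps.

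First, any note can be refined, at a cost of $o(k)$ bits, so that the posterior law of the mask behaves like a product measure on a random short list. Second, on a list that is almost entirely blocked, only near-certain knowledge that an action is available matters to leading order. Third, $\beta k$ bits can give such knowledge for at most about a fraction $\rho_\beta$ of the available actions. Every note thus acts, at best, like a $\rho_\beta$-thinning.

The runtime may also change after logging. Following the max-min formulation of Xu et al., but placing the ratio constraint on the law of the request, define
$$V_\alpha(\pi)=\min\{\mathbb E_QY_\pi:\ e^{-\alpha}\le dQ/dP\le e^{\alpha}\}.$$

**Corollary 1.** *Fix $\alpha\ge0$. Under the hypotheses of Theorem 1, equation (4) also holds when regret is measured with $V_\alpha$.*

The next theorem is less precise, but it is non-asymptotic and covers smaller budgets.

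**Theorem 2.** *There are universal constants $\epsilon_0,c,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\lambda\le L\le k$ and $0\le b\le k$. Put*
$$D=\sqrt{L\lambda},\qquad \Phi=D\ln\Big(1+\frac{kD}{L(b+D)}\Big).$$
*Then*
$$c(\ln k+\Phi)\le\ln(N/d)\le C(\ln k+\Phi).$$

Ordinary logs have $b=0$, where $\Phi=\sqrt{L\lambda}\,\ln(1+k/L)$. So the runtime filter can be learned from ordinary logs, at a cost superpolynomial in the list length. For full rankings, $\Phi$ is of order $\min\{\sqrt{k\lambda},\ \lambda k/b\}$. The proof is in Appendix D.

## 6 Numerical Result

Table 2 evaluates Theorem 1. It involves no experiments. The last column evaluates the erasure exponent $2(1-\beta)/\beta$, which corresponds to spending the same budget on raw coordinates of the mask.

| Bits per action $\beta$ | $\rho_\beta$ | Optimal exponent $\gamma$ | Erasure exponent |
|---|---|---|---|
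| $\log_2(5/4)\approx0.322$ | $1/2$ | $2$ | $4.2$ |
| $\log_2(31/27)\approx0.199$ | $1/3$ | $4$ | $8.0$ |
| $\log_2(283/256)\approx0.145$ | $1/4$ | $6$ | $11.8$ |

*Table 2: The exponent of $1/\epsilon$ at three budgets.*

## 7 Conclusion

For a runtime filter and long fallback lists, we have found the exact exchange rate between logged bits and the speed of off-policy learning. Root-$n$ learning begins at $\log_2(5/4)$ bits per action.

The results are statistical. The shared seed is not charged to the budget, and we make no claim about running time. We also do not treat loggers that adapt to earlier records. Such loggers may do better, as suggested by the results of Diakonikolas, Kane and Ren (2025) on learning disjunctions.

## References

- Austin, T. 2018. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*.
- Bennett, C.; Shor, P.; Smolin, J.; Thapliyal, A. 2002. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*.
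- Borwein, P.; Erdélyi, T.; Kós, G. 1999. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*
- Buhrman, H.; Cleve, R.; de Wolf, R.; Zalka, C. 1999. Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- Chierichetti, F.; Giacchini, M.; Kumar, R.; Panconesi, A.; Tomkins, A. 2024. Tight bounds for learning RUMs from small slates. *NeurIPS*.
- De, A.; O'Donnell, R.; Servedio, R. 2017. Sharp bounds for population recovery. arXiv:1703.01474.
- Diakonikolas, I.; Kane, D.; Ren, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.
- Dvir, Z.; Rao, A.; Wigderson, A.; Yehudayoff, A. 2012. Restriction access. *ITCS*.
- Flammia, S.; O'Donnell, R. 2021. Pauli error estimation via population recovery. arXiv:2105.02885.
- Gavinsky, D.; Kempe, J.; Kerenidis, I.; Raz, R.; de Wolf, R. 2007. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.
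- Kallus, N.; Zhou, A. 2018. Confounding-robust policy improvement. *NeurIPS*.
- Kleinberg, R.; Niculescu-Mizil, A.; Sharma, Y. 2010. Regret bounds for sleeping experts and bandits. *Machine Learning*.
- Linial, N.; Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica*.
- Moitra, A.; Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Orlitsky, A.; Suresh, A. T.; Wu, Y. 2016. Optimal prediction of the number of unseen species. *PNAS*.
- Polyanskiy, Y.; Suresh, A. T.; Wu, Y. 2017. Sample complexity of population recovery. *COLT*.
- Sherstov, A. 2011. The pattern matrix method. *SIAM J. Comput.*
- Tanaka, K.; et al. 2026. Off-policy learning with limited supply. arXiv:2603.18702.
- Xu, D.; Ye, Y.; Ruan, C.; Yang, B. 2022. Towards robust off-policy learning for runtime uncertainty. *AAAI*.

# Appendix

## A The Upper Bound in Theorem 1

### A.1 Proof of Lemma 1

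Let $p$ attain the maximum in (1). Let $W_U$ be the law of the thinning of $U$, and let $Q=\operatorname{Ber}(p\rho)^{\otimes k}$. By the optimality condition for capacity, each coordinate of $W_U$ has divergence at most $\operatorname{cap}(\rho)$ bits from $\operatorname{Ber}(p\rho)$.

Fix $\beta'\in(\operatorname{cap}(\rho),\beta)$. Under $W_U$, the variable $\log_2(W_U/Q)$ is a sum of $k$ independent bounded terms. By Hoeffding's inequality, the event $E=\{W_U/Q\le2^{\beta'k}\}$ has $W_U(E)\ge1-e^{-c'k}$, with $c'>0$ independent of $U$.

For each request, the seed supplies $2^b$ fresh draws from $Q$ and a coin for each. The logger accepts a draw $y$ with probability $\mathbf 1_E(y)\,2^{-\beta'k}W_U(y)/Q(y)$. It stores the index of the first accepted draw, or an arbitrary index if there is none.

An accepted draw has law $W_U(\cdot\mid E)$. No draw is accepted with probability at most $\exp(-2^{b-\beta'k}W_U(E))$. The lemma follows. ∎

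### A.2 Proof of Lemma 2

Part (i) follows from $\mathbb E w^{K_j}=(1-\rho+\rho w)^j$.

For (ii), we use three classical facts:
$$\mathcal L_j(x)=\sum_i\binom ji\frac{(-x)^i}{i!},\qquad\int_0^\infty e^{-x}\mathcal L_j(x)\,dx=\mathbf 1\{j=0\},\qquad|\mathcal L_j(x)|\le e^{x/2}\quad(x\ge0).$$
If $K'\sim\operatorname{Bin}(j,\rho')$, then $\mathbb E\binom{K'}i=\rho'^{\,i}\binom ji$. Hence $\mathbb E\mathcal L_{K'}(x/\rho')=\mathcal L_j(x)$.

Put $w=\frac{\rho'(1-\rho)}{\rho(1-\rho')}<1$ and $\vartheta=1-\rho+\rho w<1$. Multiplying the $\operatorname{Bin}(j,\rho)$ mass function by $w^K$ gives $\vartheta^j$ times the $\operatorname{Bin}(j,\rho')$ mass function. Therefore
$$\mathbb E g(K_j)=\vartheta^j\int_0^Te^{-x}\mathcal L_j(x)\,dx .$$
This is within $2\vartheta^je^{-T/2}$ of $\mathbf 1\{j=0\}$. Also $|g(K)|\le w^K\Gamma$, so $\mathbb E g(K_j)^2\le\vartheta^j\Gamma^2$. Summing over $j$ finishes the proof. ∎

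### A.3 The regret of Algorithm 1

Suppose that every $Z_\pi$ has bias at most $\epsilon/4$, second moment at most $v$ and absolute value at most $B$. Bernstein's maximal inequality bounds the expected regret of the empirical maximizer by
$$\epsilon/2+O\big(\sqrt{vd/n}+Bd/n\big).\tag{5}$$

If $\beta>\log_2(5/4)$, fix $\rho\in(1/2,\rho_\beta)$, use Lemma 2(i), and put $\Gamma=1$. Otherwise fix $0<\rho'<\rho<\rho_\beta$ and use Lemma 2(ii), with $T=2\lambda+O(1)$ chosen so that $Ce^{-T/2}=\epsilon/8$. Then $\Gamma=O(\lambda\epsilon^{2-1/\rho'})$.

In both cases $B=(k+1)\Gamma$. Under exact thinning, (3) gives bias at most $\epsilon/8$ and second moment $O(k\Gamma^2)$. Using Lemma 1 changes these by at most $2Be^{-ck}$ and $B^2e^{-ck}$. Both changes are $o(\epsilon)$, because $\lambda=o(k)$.

By (5), $N=O(kd\,\Gamma^2/\epsilon^2)$. In the first case this is $O(kd/\epsilon^2)$. In the second it is $O(kd\,\lambda^2\epsilon^{-2(1-\rho')/\rho'})$, and $\rho'$ may be arbitrarily close to $\rho_\beta$. ∎

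## B From Learning to Partitions

**Lemma 3.** *Let $H$ be a random set of $\ell<L$ actions. For each value of $H$, let $P_H$ be a law on masks and $\Psi_H$ a signed measure with $|\Psi_H|\le P_H$. Suppose that, for every $H$, at least $k/4$ actions $a\notin H$ satisfy $\Psi_H(U_H=0,\ U_a=1)\ge\Delta$. Put*
$$\chi=\max_{\mathcal S}\ \mathbb E_H\sum_{S\in\mathcal S}\frac{\Psi_H(S)^2}{P_H(S)},$$
*where $\mathcal S$ ranges over partitions of $\{0,1\}^k$ into at most $(k+1)2^b$ cells, and $0/0=0$. If $\epsilon<\Delta/16$, then $N\ge kd/(16\chi)$.*

*Proof.* Draw $H$. Draw $a^*$ uniformly among the actions in the hypothesis, and draw $s\in\{\pm1\}^d$ uniformly. Let $X$ be uniform on $d$ contexts and let $U\sim P_H$ independently. Given $(X,U)$, the rewards are independent Bernoulli variables. All have mean $1/2$, except that $R_{a^*}$ has mean
$$\frac12+s_X\frac{\Psi_H(U)}{4P_H(U)}.$$

In context $x$, a list $\sigma$ has value $\frac12+s_xG(\sigma)$, where $G(\sigma)=\frac14\Psi_H(\sigma\text{ executes }a^*)$. Let $\sigma_+$ and $\sigma_-$ maximize and minimize $G$ over lists of length at most $L$. The empty list has $G=0$, and the list $(H,a^*)$ has $G\ge\Delta/4$.

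Let $\Pi$ consist of the $2^d$ maps from these contexts to $\{\sigma_+,\sigma_-\}$. In each context, every permitted list has nonnegative regret under both signs. Its two regrets sum to $G(\sigma_+)-G(\sigma_-)\ge\Delta/4$.

Fix the seed, a request index and its context $x$. For $y\in\{0,1\}$, partition the masks by the executed entry and by the note that would be written if $Y=y$. This partition $\mathcal S_y$ has at most $(k+1)2^b$ cells and does not depend on $(H,a^*,s)$. The record is equivalent to a pair $(y,S)$ with $S\in\mathcal S_y$, and has probability
$$\tfrac12P_H(S)+\tfrac14(2y-1)s_x\,\Psi_H(S)\,\mathbf 1\{S\text{ executes }a^*\}\ \ge\ \tfrac14P_H(S).$$

The KL divergence between the two signs is at most the $\chi^2$ divergence. It is thus at most
$$\sum_y\ \sum_{S\in\mathcal S_y:\ S\text{ executes }a^*}\frac{\Psi_H(S)^2}{P_H(S)} .$$
Each cell executes one entry, so the average of this over $a^*$ and $H$ is at most $8\chi/k$.

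Given the seed, the records are independent, and each has context $x$ with probability $1/d$. Flipping $s_x$ therefore changes the law of the log by an average divergence of at most $8n\chi/(kd)$. If $n\le kd/(16\chi)$, Pinsker's and Jensen's inequalities bound the average total variation by $1/2$. The average regret in each context is then at least $\frac12\cdot\frac\Delta4\cdot\frac12>\epsilon$. ∎

For a first application, take $H=\{1\}$, $P_H$ uniform, $\Psi_H=4\Delta P_H$ and $\Delta=17\epsilon$. Then $\chi=16\Delta^2$. For every $b$, all $L\ge2$ and $\epsilon\le1/68$, we obtain
$$N\ge c\,kd/\epsilon^2\tag{6}$$
with a universal $c>0$. This is the lower bound of Theorem 1 when $\beta\ge\log_2(5/4)$.

## C The Lower Bound in Theorem 1

Let $b/k\to\beta\in[0,1)$. Fix any $\rho\in(0,1)$ with $\operatorname{cap}(\rho)>\beta$. We prove that
$$N\ge kd\,\epsilon^{-2(1-\rho)/\rho+o(1)}.\tag{7}$$
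Letting $\rho$ decrease to $\rho_\beta$, or to $0$ when $\beta=0$, then completes Theorem 1.

Let $p\in(0,1)$ attain the maximum in (1), and let $\mu=\operatorname{Ber}(p)^{\otimes k}$. We write $\operatorname{kl}$ for the Bernoulli divergence in bits.

### C.1 Concentrated subsets

**Lemma 4.** *Let $0<\zeta<1$, and let $T\subseteq\{0,1\}^k$ be nonempty. There are nonempty sets $S\subseteq S'\subseteq T$, with $\mu(S')\ge e^{-\zeta k}\mu(T)$, such that the center $y=\mathbb E_\mu[U\mid S']$ satisfies*
$$\mu\big(\langle U-y,w\rangle>\zeta k\ \big|\ S\big)\le2\zeta^{-2}e^{-\zeta^3k/2}\qquad\text{for all }w\in[-1,1]^k.\tag{8}$$

*Proof.* Choose a nonempty $S'\subseteq T$ maximizing
$$\ln\mu(S')+\zeta\,\big\|\mathbb E_\mu[U\mid S']\big\|_2^2.$$
The squared norm lies in $[0,k]$, so comparison with $T$ gives the bound on $\mu(S')$.

On $S'$, the variable $\langle U-y,y\rangle$ has mean zero and is at most $k/4$. Hence
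$$S=\{u\in S':\langle u-y,y\rangle\ge-\zeta^2k/4\}$$
satisfies $\mu(S)\ge\frac{\zeta^2}{1+\zeta^2}\mu(S')\ge\frac{\zeta^2}2\mu(S')$.

Suppose that $S''=\{u\in S:\langle u-y,w\rangle>\zeta k\}$ is nonempty, and let $y''$ be its mean. By Cauchy–Schwarz, $\|y''-y\|_2^2\ge\zeta^2k$. So
$$\|y''\|_2^2-\|y\|_2^2=\|y''-y\|_2^2+2\langle y''-y,y\rangle\ge\zeta^2k/2 .$$
Maximality of $S'$ gives $\mu(S'')\le e^{-\zeta^3k/2}\mu(S')$, and (8) follows. ∎

### C.2 Few actions can be known to be available

**Lemma 5.** *There is $\eta>0$, depending only on $\beta$ and $\rho$, with the following property. If $y\in[0,1]^k$ satisfies*
$$\Big|\frac1k\sum_ay_a-p\Big|\le\eta\qquad\text{and}\qquad\frac1k\sum_a\operatorname{kl}(y_a\|p)\le\beta+\eta,$$
*then at most $p\rho k$ coordinates of $y$ exceed $1-\eta$.*

*Proof.* Let $p_0=p(1-\rho)/(1-p\rho)$. Under $\mu$ and a $\rho$-thinning, the posterior probability that an action is available equals $1$ with probability $p\rho$, and $p_0$ otherwise. Its mean is $p$, and its mean divergence from $p$ is $\operatorname{cap}(\rho)$.

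The function $A(x)=\operatorname{kl}(x\|p)-\operatorname{kl}(x\|p_0)$ is affine. Averaging it over that posterior gives $A(p)=\operatorname{cap}(\rho)-p\rho\operatorname{kl}(1\|p_0)$. Averaging it over the coordinates of $y$ then gives
$$\frac1k\sum_a\operatorname{kl}(y_a\|p_0)\le p\rho\operatorname{kl}(1\|p_0)-(\operatorname{cap}(\rho)-\beta)+O(\eta).$$
For small $\eta<1-p_0$, the right side is at most $p\rho\operatorname{kl}(1-\eta\|p_0)$. Markov's inequality finishes the proof. ∎

### C.3 Every partition acts like a thinning

For $x\in[0,1]$ and $t\in\mathbb C$, define
$$f_0(x)=\frac{1-x}{1-p},\qquad f_1(x)=\frac xp,\qquad f_t=(1-t)f_0+tf_1,$$
and put
$$\mu_{t,H}(u)=\mu(u)\prod_{a\in H}f_t(u_a).$$
For $t\in[0,1]$, this is the product law with parameter $t$ on $H$ and $p$ elsewhere.

For $z=\varphi+iv$ with $v>0$, put
$$\kappa=\cosh2v=|\sin z|^2+|\cos z|^2,\qquad t=\sin^2z,\qquad\theta=|t|/\kappa .\tag{9}$$
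Both $\theta$ and $1-\theta$ are at least $\sinh^2(v)/\kappa$. We have $\kappa f_\theta=|\cos z|^2f_0+|\sin z|^2f_1$ and $\operatorname{Im}(\sin z\,\overline{\cos z})=\frac12\sinh2v$. Expanding both sides gives
$$|f_t|^2=\kappa^2f_\theta^2-\sinh^2(2v)\,f_0f_1 .\tag{10}$$

**Lemma 6.** *Fix $v>0$. Let $\ell\to\infty$ with $\ell=o(k)$, and let $H$ be a uniform $\ell$-subset of the actions. Uniformly in $\varphi$, and in partitions $\mathcal S$ with at most $(k+1)2^b$ cells,*
$$\mathbb E_H\sum_{S\in\mathcal S}\frac{|\mu_{t,H}(S)|^2}{\mu_{\theta,H}(S)}\le\exp\Big\{\ell\Big(\rho+\frac\theta{p\eta}\Big)\sinh^2(2v)+o(\ell)\Big\}.$$

*Proof.* Call a quantity *negligible* if it is eventually below $e^{-C\ell}$ for every constant $C$. On $[0,1]$, the function $f_\theta$ is bounded above and below by positive constants, and $|f_t|\le\kappa f_\theta$. These constants depend only on $p$ and $v$, which gives the uniformity in $\varphi$.

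Put $\zeta=(\ell/k)^{1/4}\to0$. Since $\zeta^3k=\ell/\zeta$, the right side of (8) is negligible.

**Step 1: refine the partition.** By Cauchy–Schwarz, refinement can only increase the sum. From each cell, first set aside the masks with $|\sum_au_a-pk|>\zeta k$. Then repeatedly remove a set $S$ given by Lemma 4, until what remains of the cell has $\mu$-mass below $e^{-\zeta k}/|\mathcal S|$. Set that remainder aside too.

The masks set aside have total $\mu$-mass at most $2e^{-2\zeta^2k}+e^{-\zeta k}$. They contribute at most $e^{O(\ell)}$ times this mass, which is negligible.

The center $y$ of each removed set is the mean of a set $S'$ with $\mu(S')\ge e^{-2\zeta k}/|\mathcal S|$. Divergence from a product measure is at least the sum of the marginal divergences. Hence
$$\frac1k\sum_a\operatorname{kl}(y_a\|p)\le\frac1k\log_2\frac1{\mu(S')}\le\beta+o(1),\qquad\frac1k\sum_ay_a=p+o(1).\tag{11}$$

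Fix a removed set $S$, and write $\mathbb E_S$ for expectation under $\mu(\cdot\mid S)$. For actions $a_1,\dots,a_\ell$, put
$$F=\mathbb E_S\prod_jf_t(U_{a_j}),\qquad G=\mathbb E_S\prod_jf_\theta(U_{a_j}),\qquad G_0=\prod_jf_\theta(y_{a_j}).$$
The set $S$ contributes $\mu(S)$ times the mean of $|F|^2/G$ over tuples of distinct actions. We may instead take the $a_j$ independent and uniform, at the cost of a factor at most $(1-\ell/k)^{-\ell}=e^{o(\ell)}$. Since the masses $\mu(S)$ sum to at most one, it suffices to bound $\mathbb E[|F|^2/G]$ for independent $a_j$.

**Step 2: the denominator.** Let $y^{(j)}$ be the mean of $U$ under $\mu(\cdot\mid S)$ reweighted by $\prod_{i<j}f_\theta(U_{a_i})$. Because $f_\theta$ is affine,
$$G=\prod_jf_\theta\big(y^{(j)}_{a_j}\big).$$
The reweighted law has density at most $e^{O(\ell)}$ with respect to $\mu(\cdot\mid S)$. Apply (8) with $w=\operatorname{sign}(y^{(j)}-y)$. This gives $\|y^{(j)}-y\|_1=o(k)$, uniformly over all choices of $a_1,\dots,a_{j-1}$.

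For any fixed $q\ge1$, the conditional mean of $\big(f_\theta(y_{a_j})/f_\theta(y^{(j)}_{a_j})\big)^q$ given the earlier actions is therefore $1+o(1)$. Hence $\mathbb E(G_0/G)^q\le e^{o(\ell)}$. As $q$ is arbitrary, Markov's inequality shows that $\Pr(G_0/G>e^{\delta\ell})$ is negligible for every fixed $\delta>0$.

We always have $|F|^2/G\le\kappa^{2\ell}G\le e^{O(\ell)}$. It follows that
$$\mathbb E[|F|^2/G]\le e^{\delta\ell}\,\mathbb E[|F|^2/G_0]+\text{negligible}.\tag{12}$$

**Step 3: the numerator.** For independent $U,U'\sim\mu(\cdot\mid S)$,
$$\mathbb E[|F|^2/G_0]=\mathbb E_{U,U'}\Big(\frac1k\sum_a\frac{f_t(U_a)\overline{f_t(U'_a)}}{f_\theta(y_a)}\Big)^{\ell}.$$
The inner average is bounded. It is affine in each of $U$ and $U'$, with coefficients $O(1/k)$.

Condition on $U'$ and apply (8) to the real and imaginary parts, with both signs. Outside an event of negligible probability, replacing $U$ by $y$ changes the average by $O(\zeta)$. Then replace $U'$ by $y$ in the same way. We obtain
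$$\mathbb E[|F|^2/G_0]\le(\Lambda+o(1))^\ell+\text{negligible},\qquad\Lambda=\frac1k\sum_a\frac{|f_t(y_a)|^2}{f_\theta(y_a)}.\tag{13}$$

**Step 4: the one-coordinate bound.** By (10), (11) and $f_\theta(p)=1$,
$$\Lambda=1+(1-J)\sinh^2(2v)+o(1),\qquad J=\frac1k\sum_a\frac{f_0(y_a)f_1(y_a)}{f_\theta(y_a)}.$$
If $y_a\le1-\eta$, then $f_0(y_a)\ge\eta$ and $f_\theta(y_a)\le f_0(y_a)+\theta/p$. Hence
$$f_0(y_a)/f_\theta(y_a)\ge\max\{0,\ 1-\theta/(p\eta)\}.$$
By Lemma 5 and (11), the other coordinates number at most $p\rho k$, and $f_1\le1/p$ on them. So
$$\frac1k\sum_{a:\,y_a\le1-\eta}f_1(y_a)\ge1-\rho-o(1).$$
Thus $1-J\le\rho+\theta/(p\eta)+o(1)$. Insert this in (13) and (12), use $1+x\le e^x$, and let $\delta\to0$. ∎

### C.4 The hard instance

Fix a large integer $M$, and put
$$m=\lfloor(1-1/M)\lambda\rfloor,\qquad h=Mm,\qquad\ell=2M^2m-h,\qquad r=2Mm .$$
Then $\ell\to\infty$ and $\ell=o(L)$. For $u\in\{0,1\}^\ell$ with $|u|$ ones, define
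$$\psi(u)=\mathbb E_\varphi\big[\omega(z)\,(\sin^2z)^{|u|}(\cos^2z)^{\ell-|u|}\big],\qquad\omega(z)=e^{m}e^{2irz}\cos^{2h}z,$$
where $z=\varphi+iv$ and $\varphi$ is uniform on $[0,2\pi]$. The integrand is a trigonometric polynomial in $z$, so $\psi$ does not depend on $v$. We use three values of $v$.

**The gain: $v=0$.** The symmetry $\varphi\mapsto-\varphi$ shows that $\psi$ is real. With $n_0=\ell+h=2M^2m$,
$$\psi(0)=e^m\,4^{-n_0}\binom{2n_0}{n_0+r}\ge\frac{\exp\{-m(1+2M^{-2})\}}{2n_0+1}.$$
This is the usual entropy bound for a binomial coefficient. We used that $\operatorname{Ber}(\frac{1+x}2)$ has divergence at most $\frac{x^2}2(1+x^2)$ nats from $\operatorname{Ber}(\frac12)$, with $x=r/n_0=1/M$. Since $(1-1/M)(1+2M^{-2})<1$, we have $\psi(0)/\epsilon\to\infty$.

**The mass: $v=1/(2M)$.** Using $\kappa\le e^{2v^2}$,
$$\|\psi\|_1\le e^{m-2rv}\kappa^{n_0}\le e^{m-2m+m}=1 .$$
Choose a probability law $\nu\ge|\psi|$ on $\{0,1\}^\ell$.

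**The information: $v=1/(2M\rho)$.** Let $t$ and $\theta$ be as in (9), and let $H$ be a uniform $\ell$-subset of the actions. Write $\mu'$ for the marginal of $\mu$ outside $H$, and define
$$\Psi_H=\tfrac12\,\psi\otimes\mu'=\tfrac12\,\mathbb E_\varphi[\omega(z)\mu_{t,H}],\qquad P_H=\tfrac12\,\nu\otimes\mu'+\tfrac12\,\mathbb E_\varphi\,\mu_{\theta,H}.$$
Then $|\Psi_H|\le P_H$. Lemma 3 applies with $\Delta=p\,\psi(0)/2$, which eventually exceeds $16\epsilon$.

By Cauchy–Schwarz in $\varphi$,
$$\frac{\Psi_H(S)^2}{P_H(S)}\le\mathbb E_\varphi\Big[|\omega(z)|^2\,\frac{|\mu_{t,H}(S)|^2}{\mu_{\theta,H}(S)}\Big].$$
Since $|\cos z|^2=\kappa(1-\theta)$,
$$\ln|\omega(z)|^2\le2m-\frac{4m}\rho+\frac m{M\rho^2}-2Mm\theta .$$
Also $\ell\sinh^2(2v)\le(2m/\rho^2)(1+O(M^{-2}))$. Here and below, $O(\cdot)$ hides constants depending only on $\rho$. Lemma 6 now gives
$$\frac{\ln\chi}m\le\sup_{0\le\theta\le1}\Big\{2-\frac2\rho+O(1/M)-\theta\Big(2M-\frac{2+O(M^{-2})}{\rho^2p\eta}\Big)\Big\}+o(1).$$

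The number $\eta$ does not depend on $M$. So for large $M$ the supremum is attained at $\theta=0$, and Lemma 3 gives
$$\liminf\frac{\ln(N/(kd))}{\lambda}\ge\frac{2(1-\rho)}\rho-O(1/M).$$
Letting $M\to\infty$ proves (7). ∎

### C.5 Proof of Corollary 1

Dualizing the constraint that $Q$ has total mass one gives
$$V_\alpha(\pi)=\max_{s\in[0,1]}\mathbb E\,\phi_s(Y_\pi),\qquad\phi_s(y)=s+e^{-\alpha}(y-s)_+-e^{\alpha}(s-y)_+ .$$
The function $\phi_s$ is bounded by $e^\alpha$ and is $e^\alpha$-Lipschitz in $s$. Apply Section A.3 with $\phi_s(Y)$ in place of $Y$, maximizing jointly over $\Pi$ and a grid of $O(1/\epsilon)$ values of $s$. This replaces $d$ by $d+O(\lambda)$ and otherwise changes only constants. The upper bound in (4) follows.

The instances of Lemma 3 have binary rewards, so on them
$$V_\alpha=\max\{e^{-\alpha}V,\ 1-e^\alpha(1-V)\}.$$
This is increasing in $V$ with slope at least $e^{-\alpha}$. Regrets on those instances are nonnegative. Hence the robust regret is at least $e^{-\alpha}$ times the ordinary regret, and the lower bound follows. ∎

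## D Proof of Theorem 2

All constants in this appendix are universal. Note that $\lambda\le D\le L$. Since $b+D\le2k$, we have $\Phi\ge D\ln(1+D/(2L))\ge\lambda/3$.

### D.1 A polynomial

The construction follows Borwein, Erdélyi and Kós (1999).

**Lemma 7.** *For integers $\ell,m\ge1$, there is a polynomial $q(x)=\sum_iq_ix^i$ of degree at most $r=\lfloor10\sqrt{\ell m}\rfloor$ such that*
$$q(0)=1,\qquad\sum_{j=1}^\ell|q(j)|\le2^{-m},\qquad\sum_i|q_i|\ell^i\le6^r .$$

*Proof.* We may assume $m\le\ell$, because the polynomial constructed for $m=\ell$ vanishes at $1,\dots,\ell$. Let $s=\lceil e\sqrt{\ell/m}\rceil$, let $\mathcal T_s$ be the Chebyshev polynomial, and put
$$F(x)=\frac{\ell\,(1-\mathcal T_s(1-2x/\ell))}{2s^2x},\qquad q(x)=F(x)^{m+2}\prod_{i=1}^m\Big(1-\frac xi\Big).$$
The degree is $m+(m+2)(s-1)\le r$. We have $F(0)=1$, and $0\le F(x)\le\min\{1,m/(e^2x)\}$ on $(0,\ell]$.

For $m\le x\le\ell$, the product has absolute value at most $(ex/m)^m$. Hence $|q(x)|\le e^{-m-4}m^2/x^2$, and $\sum_{j=1}^\ell|q(j)|\le me^{-m-4}\le2^{-m}$.

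On $[0,m]$ the product has absolute value at most one. So $|q|\le1$ on $[0,\ell]$. All zeros of $q$ are positive, which gives $\sum_i|q_i|\ell^i=q(-\ell)$. Chebyshev's extremal inequality bounds this by $\mathcal T_r(3)\le6^r$. ∎

### D.2 Upper bound

Put $m=\lceil\log_2(8/\epsilon)\rceil$. The logger serves shuffled lists as before. By (5) and $\lambda\le3\Phi$, it suffices to construct terms $Z_\pi$ with bias at most $\epsilon/4$ and $|Z_\pi|\le(k+1)e^{O(\Phi)}$.

**Case $b<10\sqrt{Lm}$.** We use no note. Take $q$ from Lemma 7 with $\ell=L$. Suppose that $a$ has $n_a$ predecessors in $\pi(X)$, of which $x$ are blocked. Newton's formula gives
$$q(n_a-x)=\sum_{t\le\min(r,n_a)}c_{a,t}\binom xt,\qquad|c_{a,t}|\le\max_{[0,L]}|q^{(t)}|\le t!\,12^rL^{-t}.$$

A given set of $t$ actions followed by $a$ opens the logged list with probability $p_t=t!\,(k-t)!/(k+1)!$. Set $Z_\pi=c_{a,t}Y/p_t$ if the executed entry $a$ lies in $\pi(X)$, has logged position $t+1\le r+1$, and all earlier logged entries precede $a$ in $\pi(X)$. Otherwise set $Z_\pi=0$.

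The conditional mean of $Z_\pi$ is $\sum_jR_{(j)}q(j)$, so the bias is at most $2^{-m}$. Moreover $|Z_\pi|\le(k+1)(12k/L)^r$. This is $(k+1)e^{O(\Phi)}$, because $b$ and $r$ are $O(D)$.

**Case $b\ge10\sqrt{Lm}$.** The note stores $U$ at $b$ independent uniform positions. Use (2), where $K$ now counts the probes that hit an available predecessor of $a$. If there are $j$ such predecessors, then $K\sim\operatorname{Bin}(b,j/k)$.

Take $q$ from Lemma 7 with $\ell=\min\{L,\lceil6400mk^2/b^2\rceil\}$, so that $r\le b$. Let $g(t)\binom bt$ be the coefficient of $y^t$ in $(1+y)^rq(ky/(1+y))$. Then
$$\mathbb E g(K)=(1-j/k)^{b-r}q(j).$$
That coefficient has absolute value at most $12^r(k/\ell)^t$, and $\binom bt\ge(b/t)^t$. Hence
$$|g|\le12^r\max\{1,\ kr/(\ell b)\}^r.$$
The terms with $1\le j\le\ell$ contribute at most $2^{-m}$ to the bias.

If $\ell=L$, there are no other terms. Here $D\le b=O(kD/L)$, so $|g|\le e^{O(\Phi)}$.

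If $\ell<L$, then $b\ell\ge8kr$, and in particular $b\ge8r$. For $j>\ell$,
$$|\mathbb E g(K)|\le(6j/\ell)^re^{-bj/(2k)}\le e^{-2rj/\ell}.$$
These terms sum to at most $\frac\ell{2r}e^{-2r}\le e^{-r}\le2^{-m}$, using $m\le\ell\le r^2$. Finally $b\ge kD/L\ge D$, so $\Phi=\Theta(\lambda k/b)$. Since $r=O(\lambda k/b)$, we get $|g|\le12^r=e^{O(\Phi)}$. ∎

### D.3 Lower bound

We use the theorem of Buhrman et al. (1999): for $2^{-\ell}\le\delta\le1/3$, a real polynomial that approximates the OR of $\ell$ bits pointwise within $\delta$ has degree $\Omega(\sqrt{\ell\ln(1/\delta)})$.

By linear programming duality, there is $c_1\in(0,1]$ such that the following holds for small $\epsilon$ and every $\ell\ge1$. Some function $\psi$ on $\{0,1\}^\ell$ has $\|\psi\|_1=1$ and $\psi(0)>32\epsilon$, and is orthogonal to all polynomials of degree less than
$$r=\big\lceil c_1\min\{\ell,\sqrt{\ell\lambda}\}\big\rceil .$$

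Let $1\le\ell\le L/4$. Group the actions into $k'=\lfloor k/2\rfloor$ pairs $(i,0),(i,1)$, and always block a leftover action. Identify $z\in\{0,1\}^{k'}$ with the mask in which exactly the actions $(i,z_i)$ are available. Draw a uniform $\ell$-set $I$ of pairs and a uniform $w\in\{0,1\}^{k'}$. Put
$$H=\{(i,1-w_i):i\in I\},\qquad\Psi_H(z)=2^{\ell-k'}\psi(z_I\oplus w_I),\qquad P_H=|\Psi_H| .$$
Lemma 3 applies with $\Delta=\psi(0)/2$, using the actions in pairs outside $I$.

Put $B=b+\log_2(k+1)$ and $\delta=r/(B+r)$, and suppose first that $\delta\ge\ell/k'$. Let $S$ be a cell with uniform density $\mu_S$ in $\{0,1\}^{k'}$. Parseval's identity in $w$, followed by the Bonami–Beckner inequality, gives
$$\mathbb E\,\Psi_H(S)^2\le\sum_{|T|\ge r}\Big(\frac\ell{k'}\Big)^{|T|}\widehat{\mathbf 1_S}(T)^2\le\Big(\frac\ell{k'\delta}\Big)^r\mu_S^{2/(1+\delta)} .$$
There are at most $2^B$ cells, so $\sum_S\mu_S^{1/(1+\delta)}\le2^{B\delta}\le2^r$. Since $\Psi_H(S)^2/P_H(S)\le|\Psi_H(S)|$,
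$$\chi\le\big(4\ell/(k'\delta)\big)^{r/2}.$$
If $\delta<\ell/k'$, this bound exceeds one and holds trivially.

Put $x=kD/(L(B+D))$ and $\Phi'=D\ln(1+x)$. Using $k'\ge k/3$ and $r\le2D$, Lemma 3 gives
$$\ln\frac N{kd}\ge\frac r2\ln\Big(\frac x{24}\cdot\frac{rL}{\ell D}\Big)-\ln16 .\tag{14}$$

Let $x_0$ be a large constant. There are two cases.

- **If $x\ge x_0$,** take $\ell=\lfloor L/4\rfloor$. Then $r=\Omega(D)$, and the argument of the logarithm in (14) is $\Omega(x)$, hence at least $\sqrt{1+x}$.
- **If $x<x_0$,** take $\ell=\lfloor(c_2x)^2L\rfloor$ with $c_2=\min\{1/(2x_0),\ c_1/(24e)\}$. If $\ell\ge\lambda$, the argument of the logarithm is at least $c_1/(24c_2)\ge e$, and $r=\Omega(xD)=\Omega(\Phi')$. If $\ell<\lambda$, then $\Phi'\le xD=O(\lambda)$, and we use (6) instead.

In all cases, $\ln(N/d)\ge\ln k+\Omega(\Phi')-O(1)$. By (6), also $\ln(N/d)\ge\ln k+\lambda$ for small $\epsilon$, which absorbs the additive constant. Finally,
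$$\Phi\le\Phi'+D\ln\Big(1+\frac{\log_2(k+1)}D\Big)\le\Phi'+\log_2(k+1).$$
Hence $\ln(N/d)=\Omega(\ln k+\Phi)$. ∎
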